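# The Limits of Prioritized Sweeping in Linear Dyna with Noisy Lookups and Bounded Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much a planner can gain by choosing which parts of a linear world model to consult. The planner evaluates a policy with $n$ features and horizon $H=1/(1-\gamma)$. It may look up any column or row of the transition matrix, in any adaptive order, and may compute without limit between lookups. There are two restrictions. Each lookup carries fresh Gaussian noise of relative size $\sigma$, and working memory is at most $n^2/\mathrm{poly}(H,1/\epsilon,1/\sigma,\log n)$ bits. Our main result is that, for $H$ above an absolute constant, reaching relative error $\epsilon$ on a random orthogonal model takes $\Omega(nH\log(1/\epsilon))$ lookups. When the noise is small, linear Dyna with uniformly random features attains this bound with nearly linear memory, whereas $n$ lookups suffice with memory for $n^2$ numbers. In this regime no priority rule or update rule improves on random sweeping by more than a constant factor in the worst case. The bound extends to replanning for a new reward after a bounded period of preparation. Noiseless lookups are not covered.

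## 1 Planning and search control

An agent that plans with a model has to decide what to ask it. In the Dyna architecture (Sutton 1990) this decision is called search control. The best-known form of search control is prioritized sweeping, which follows changes in value backwards through the model (Moore & Atkeson 1993; Peng & Williams 1993; McMahan & Gordon 2005). Its appeal is that a well-chosen order can carry information across many time steps in one sweep, where an uninformed order may need one sweep for each step of the horizon.

Sutton, Szepesvári, Geramifard and Bowling (2008) brought these ideas to linear function approximation. They showed that the limit of linear Dyna planning does not depend on the distribution of starting vectors, and proposed using this freedom for speed. Their prioritized algorithms work one feature at a time. They read a column of the model to back up a feature, and a row to find its predecessors. They left open how much speed such choices can provide.

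This paper gives a worst-case answer, up to a constant factor, for planners whose lookups are slightly noisy and whose working memory is well below the size of the model. For a dense random model, search control cannot reduce the order of the number of sweeps. Nothing is assumed about the form of the planner. It may use momentum, Krylov subspaces, low-rank preconditioners, cached parts of the model, or learned priorities.

Earlier work on search control with function approximation is largely algorithmic (e.g., Pan et al. 2018; Wan et al. 2019). Frommer and Szyld (2022) give upper bounds for greedy and randomized relaxation. Lower bounds for solving linear systems from matrix-vector products allow unlimited memory (Braverman et al. 2020; Dereziński, Epperly & Meyer 2026), and so cannot exceed $n$ products. Our concern is with what happens after the planner has had time to read the whole model many times.

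Lower bounds that use memory are of several kinds. One concerns streams, whose order the learner does not control (Raz 2016; Dagan, Kur & Shamir 2019; Sharan, Sidford & Valiant 2019; OpenAI 2026). Another concerns nonsmooth optimization, where the oracle decides which row of a hidden matrix to return (Marsden et al. 2022; Menart, Nikolov & Shamir 2026). With free access to the input, the classical tradeoffs for matrix problems lose their force once memory can hold the output (Abrahamson 1991), and those for decision problems are only slightly superlinear (Beame et al. 2003).

Sharan, Sidford and Valiant asked whether any gap between bounded and unbounded memory can be proved when a regression algorithm chooses which stored example to read next. A column lookup here reads one equation of a linear system, so our result gives a polynomial gap for the version of their question with noisy reads. We know of no earlier bound of this kind.

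## 2 Notation

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\|\cdot\|_{\rm Fr}$ for the Frobenius norm. For matrices, $\langle A,B\rangle=\operatorname{tr}A^\top B$. The orthogonal projections onto a subspace $U$ and its complement are $\Pi_U$ and $\Pi_U^\perp$. Throughout, $n\ge3$, $0<\sigma\le1$ and $0<\epsilon\le1/4$.

A linear model predicts that feature vector $\phi\in\mathbb R^n$ is followed by reward $b^\top\phi$ and feature vector $F\phi$. We assume $|b|=1$ and $\|F\|\le1$, which implies the numerical-radius condition of Sutton et al. (2008). For a discount $\gamma\in[0,1)$, the value of $\phi$ is $\phi^\top\theta^*$, where

$$\theta^*=b+\gamma F^\top\theta^*=Jb,\qquad J=(I-\gamma F^\top)^{-1}.\tag{1}$$

With $H=1/(1-\gamma)$ we have $\|J\|\le H$ and $1/2\le|\theta^*|\le H$.

The planner is given $b$, and has access to $F$ only through *lookups*. The *address* of a lookup is a feature $i$ and a direction. Forward and backward lookups return, respectively,

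$$Fe_i+\frac{\sigma}{\sqrt n}z\qquad\text{and}\qquad F^\top e_i+\frac{\sigma}{\sqrt n}z,$$

where $e_i$ is a unit basis vector and $z$ is a fresh standard Gaussian vector. A backup from a general starting vector can be assembled from one lookup per nonzero component.

A *planner with memory $s\ge1$* holds an $s$-bit state between lookups. The next address is a function of the state. The next state is a function of the old state and the returned vector. After $T$ lookups, the output $\hat\theta$ is a function of the state. These are arbitrary measurable functions, which may also depend on the time step, on $b$, and on a random seed that is not charged to memory.

At finite precision, the policy-evaluation planning loops of Sutton et al. are planners of this kind. They store $O(n)$ numbers when the queue has one entry per feature. The simplest is shown as Algorithm 1.

---

**Algorithm 1**: Linear Dyna planning with random features and unit step size

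$\theta\leftarrow0$
Repeat $T$ times:
&emsp;Draw $i$ uniformly from $\{1,\dots,n\}$
&emsp;$\phi'\leftarrow$ forward lookup at $i$
&emsp;$\theta(i)\leftarrow b(i)+\gamma\theta^\top\phi'$, clipped to $[-H,H]$
&emsp;Round $\theta(i)$ randomly, without bias, to a grid on $[-H,H]$ of spacing at most $\sigma/\sqrt n$

---

## 3 Theory for policy evaluation

Say that a planner *succeeds* if $|\hat\theta-\theta^*|\le\epsilon|\theta^*|$. We first record what can be done without any clever search control, and then state the limit on what search control can add.

### 3.1 Two baselines

**Theorem 3.1** (Random sweeping, and copying the model). *Assume $\|F\|\le1$ and $\sigma\le\epsilon^2/(4H)$.*

*(a) Algorithm 1 uses $O(n\log(nH/\sigma))$ bits. With $T\ge7nH\ln(1/\epsilon)$ it succeeds with probability at least $1-\epsilon$.*

*(b) There is a planner with $O(n^2\log(n/\sigma))$ bits that makes $n$ lookups and succeeds with probability at least $1-e^{-n/2}$.*

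*Proof.* (a) Let $v=\theta-\theta^*$. Before clipping, the updated component of $v$ is $\gamma v^\top Fe_i+\gamma\sigma\theta^\top z/\sqrt n$. Clipping does not increase its size, and rounding adds variance at most $\sigma^2/(4n)$. Using $|\theta|^2\le2|v|^2+2|\theta^*|^2$, the next error $v'$ satisfies

$$\mathbb E\big[|v'|^2\mid v\big]\le\Big(1-\frac{1-\gamma^2-2\sigma^2}{n}\Big)|v|^2+\frac{3\sigma^2}{n}|\theta^*|^2 .$$

Since $1-\gamma^2-2\sigma^2\ge1/(2H)$, the final mean squared error is at most $(e^{-T/(2nH)}+6\sigma^2H)|\theta^*|^2\le\epsilon^3|\theta^*|^2$. Apply Markov's inequality.

(b) Read every column once and store its entries to precision $\sigma/n$, obtaining $\hat F$. A standard Gaussian $n\times n$ matrix has norm at most $3\sqrt n$ with probability at least $1-e^{-n/2}$, and then $\|\hat F-F\|\le4\sigma$. Solving (1) with $\hat F$ gives the error $\gamma(I-\gamma\hat F^\top)^{-1}(\hat F-F)^\top\theta^*$. Its norm is at most $4\sigma H|\theta^*|/(1-4\sigma H)\le\epsilon|\theta^*|$. □

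### 3.2 A lower bound for every search control

The hard model is a rotation drawn from the uniform (Haar) distribution on $SO(n)$. It is the exact model of the process $\phi\mapsto F\phi$ on the unit sphere. For this process, relative error in $\theta$ equals relative root-mean-square value error under the uniform distribution, which is stationary.

**Theorem 3.2** (Limit on search control). *There are absolute constants $c,C>0$ with the following property. Let $H\ge C$, let $b$ be any unit vector, and let $F$ be uniform on $SO(n)$. Any planner with*

$$s\le c\,\sigma^4\Big(\frac{\epsilon}{H}\Big)^{80}\frac{n^2}{\ln^{10}n}\qquad\text{and}\qquad T\le c\,nH\ln\frac1\epsilon\tag{2}$$

*succeeds with probability at most $\epsilon$.*

For example, fix $0<a<1/100$ and take $\epsilon=1/4$, $H=n^a$ and $\sigma=1/(64H)$. For every memory size from that of Algorithm 1 up to $n^{2-85a}$, the number of lookups needed is $\Theta(n^{1+a})$. With $O(n^2\log n)$ bits, $n$ lookups suffice.

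To see the idea, expand $\theta^*=\sum_t\gamma^t(F^\top)^tb$. The terms are nearly orthogonal, and about $H\ln(1/\epsilon)$ of them matter. One expects each sweep to reveal only a bounded number of new terms. The difficulty is that the planner's state is an arbitrary function of data that determine all the terms.

Section 4 replaces this state by exact knowledge of $F^\top$ on a small subspace, together with a likelihood that is nearly flat in all other directions. Section 5 shows that the part of $\theta^*$ outside the subspace is almost fixed by $F$, while no direction added during a short run of lookups is almost fixed. Together these facts limit the rate of progress.

In both sections $F$ is uniform on $SO(n)$, and $b$ is either fixed or independent of $F$. It suffices to prove the bound for each value of the random seed, so we take the planner to be deterministic.

## 4 What a planner can know

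We use the known fact that a short message about a Gaussian observation has a small likelihood gradient (cf. Barnes, Han & Özgür 2020). The division into exact and diffuse knowledge is in the spirit of lifting theorems (Göös, Pitassi & Watson 2017). The new step is to control the gradient in *operator* norm.

### 4.1 One batch of lookups

Divide the run into batches of $m$ lookups. For an address sequence $q$, let $y_q(F)\in\mathbb R^{n\times m}$ hold the noiseless answers, multiplied by $\sqrt n/\sigma$. On this scale the planner sees $y_q(F)+Z$, with $Z$ standard Gaussian.

A planner may store a few answers, or a few combinations of them, and the likelihood is steep in those directions. We would like to name these combinations. Naming them is itself a message, with its own steep directions. However, a combination is a vector in $\mathbb R^m$, so the new message can be made half as long as the old one, and the process terminates.

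**Lemma 4.1** (Labelling a batch). *Let $m\le n$ and $s\le m^2$. Fix $b$, a batch, and the state at its start. Using extra randomness, one can attach to the batch a label $N$ from a finite set so that:*

*(a) $N$ determines the addresses $q$, the final state, and a subspace $R\subset\mathbb R^m$ of dimension at most $2s/m$.*

*(b) For each value $a$, with addresses $q$, we have $\Pr(N=a\mid F)=p_a(y_q(F))$. The function $p_a$ does not depend on $F$, and is either identically zero or smooth and positive.*

*(c) Put $\Gamma=(\nabla\ln p_N)(y_q(F))$ and $\tilde\Gamma=\Gamma\,\Pi_R^\perp$. For some $\ell\le1+\log_2m$ depending only on $s$ and $m$,*

$$\mathbb E\Big[\exp\big(\|\tilde\Gamma\|^2/(32\ell^3)\big)\,\Big|\,F\Big]\le2(3n)^m .$$

*Proof.* Fix $F$ and put $\mu=m\ln(3n)$. Let $\ell\ge1$ be the least integer with $(2^\ell-1)m\ge s$. Then $2^{\ell-1}\le m$ and $2^\ell-2\le2s/m$. Fix an $m^{-1/2}$-net of the unit sphere of $\mathbb R^m$ with at most $e^\mu$ points.

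Let $A_0$ consist of the addresses and the final state. It has at most $2^s(2n)^m\le\exp(2^\ell\mu)$ values. For a value $a$ with addresses $q$, let $\Omega_a$ be the set of answer matrices on which the planner would produce $a$. This set does not depend on $F$. Induction over the lookups gives

$$\{A_0=a\}=\{y_q(F)+Z\in\Omega_a\},\tag{3}$$

even though the addresses are chosen adaptively.

Write $Z=\ell^{-1/2}(Z_1+\dots+Z_\ell)$ with independent standard Gaussian matrices $Z_i$, and set $Z_0=0$. With $q$ the realized addresses, let $Y_i=y_q(F)+\ell^{-1/2}\sum_{j>i}Z_j$. For $i=1,\dots,\ell$, define in turn

$$D_i=\mathbb E[Z_i-Z_{i-1}\mid A_0,\dots,A_{i-1},Z_{i+1},\dots,Z_\ell],$$

and let $A_i$ list the net points nearest to the top $2^{\ell-i}-1$ right singular vectors of $D_i$. Ties are broken by a fixed measurable rule. The list $A_\ell$ is empty. Let $N=(A_0,\dots,A_{\ell-1})$, and let $R$ be the span of all the listed points. There are at most $2^\ell-2$ of them, which gives (a).

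By induction from (3), the event that $(A_0,\dots,A_{i-1})$ has a given value is a condition on $Y_0,\dots,Y_{i-1}$ that does not otherwise involve $F$. Here the $Y_j$ are formed with the addresses in that value. Integrating out $Z_1,\dots,Z_i$ shows that $D_i$, and hence $A_i$, is a function of $(A_0,\dots,A_{i-1},Y_i)$ alone, which continues the induction. It follows that $\Pr(N=a\mid F)=p_a(y_q(F))$, where $p_a(y)=\mathbb E\,\kappa_a(y+Z_\ell/\sqrt\ell)$ for some $[0,1]$-valued function $\kappa_a$. This gives (b).

Differentiating the Gaussian density, and then telescoping, we get

$$\Gamma=\sqrt\ell\,\mathbb E[Z_\ell\mid N]=\sqrt\ell\sum_{i=1}^\ell\mathbb E[D_i\mid N].\tag{4}$$

The last step holds because $N$ is a function of the variables conditioned on in $D_i$.

It remains to bound $D_i$. For $i\ge2$, the variables $A_0,\dots,A_{i-2}$ involve $Z_{i-1}$ and $Z_i$ only through their sum. So for every $i\ge1$, conditionally on $A_0,\dots,A_{i-2},Z_{i+1},\dots,Z_\ell$, the matrix $Z_i-Z_{i-1}$ has independent centered Gaussian entries of variance at most 2. Let $\pi$ be the conditional probability of the realized value of $A_{i-1}$. Jensen's inequality gives $\exp\langle M,D_i\rangle\le\exp(\|M\|_{\rm Fr}^2)/\pi$ for every matrix $M$. Taking $M=D_i/2$ yields $\|D_i\|_{\rm Fr}^2\le4\ln(1/\pi)$.

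Since $A_{i-1}$ has at most $\exp(2^{\ell-i+1}\mu)$ values,

$$\|D_i\|_{\rm Fr}^2\le4(2^{\ell-i+1}\mu+u_i),\qquad\text{where } u_i\ge0\text{ and }\Pr(u_i>u)\le e^{-u}.$$

The unlisted singular values of $D_i$ are at most $2^{-(\ell-i)/2}\|D_i\|_{\rm Fr}$. The listed part, multiplied by $\Pi_R^\perp$, has Frobenius norm at most $m^{-1/2}\|D_i\|_{\rm Fr}$, which is no larger. Therefore

$$\|D_i\Pi_R^\perp\|^2\le4\cdot2^{-(\ell-i)}\|D_i\|_{\rm Fr}^2\le32\mu+16u_i,$$

and $\mathbb E\exp(\|D_i\Pi_R^\perp\|^2/32)\le2e^\mu$. As $R$ is a function of $N$, part (c) follows from (4) and convexity. □

From now on, the noise of a batch means all of its matrices $Z_i$.

### 4.2 The whole run

Fix a batch boundary. Imagine an observer who is given $b$, the labels of all earlier batches, and the noise of all later batches. The observer then makes a finite adaptive sequence of *exact* products $Fx$ or $F^\top x$. We call this procedure an *exposure*. A quantity is *known* if it is a function of the observer's data.

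The *subspace of the exposure*, $\mathcal E$, is spanned by the outputs $Fx$ of the forward products and the inputs $x$ of the backward products. Both $\mathcal E$ and the restriction of $F^\top$ to $\mathcal E$ are known. We write $P=\Pi_{\mathcal E}^\perp$.

Let $p(F)$ be the probability of the observed labels given $F$. It is the product of the functions in Lemma 4.1(b). By Bayes' rule, the law of $F$ given the observer's data is proportional to $p(F)\,\nu(dF)$. Here $\nu$ is Haar measure conditioned on the results of the products, with the labels held fixed.

The measure $\nu$ is invariant under $F\mapsto OF$ for all rotations $O$ that fix $\mathcal E$ pointwise. This standard fact follows by induction on the products. Conditioning on $Fx=y$ preserves invariance under the rotations that also fix $y$, and conditioning on $F^\top x$ preserves invariance under those that also fix $x$.

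For a skew-symmetric matrix $S=PSP$, let $\partial_S$ denote the derivative along $t\mapsto e^{tS}F$ at $t=0$, with known quantities held fixed. Let $G=PGP$ be the skew-symmetric matrix with $\partial_S\ln p=\langle G,S\rangle$ for all such $S$. The exposure is *$\eta$-flat* if

$$\mathbb E\|G\|\le\eta n .$$

Making further products compresses $G$ to a smaller subspace, and so preserves flatness.

Group the batches into *epochs* of $\lfloor c_0n/m\rfloor$ batches, where $c_0<1$ is an absolute constant chosen in Section 5.3. If $m\le c_0n$, an epoch has between $c_0n/2$ and $c_0n$ lookups.

**Theorem 4.2** (Bounded memory gives a small exposed subspace). *There is an absolute constant $c_2\in(0,1)$ with the following property. Let $0<\eta\le c_0$, let $K\ge1$ be an integer, and suppose*

$$1\le s\le c_2\,\frac{\sigma^4\eta^9n^2}{K^7\ln^{10}n}.\tag{5}$$

*Then for a suitable $m\le c_0n$, and any planner with memory $s$ that runs for $K$ epochs:*

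*(a) There are $\eta$-flat exposures after $0,1,\dots,K$ epochs, with subspaces $\{0\}=\mathcal E_0\subset\dots\subset\mathcal E_K$ of dimension at most $\eta n$.*

*(b) For $k\ge1$, exposure $k-1$ extends to an $\eta$-flat exposure whose subspace $\mathcal E_k^+$ has dimension at most $2c_0n$ and satisfies*

$$\mathcal E_{k-1}\subset\mathcal E_k^+\subset\mathcal E_{k-1}+U_k+FU_k,\qquad\mathcal E_k\subset\mathcal E_k^++W_k+FW_k .\tag{6}$$

*Here $U_k$ is spanned by at most $c_0n$ unit basis vectors. The subspace $W_k$ has dimension at most $\eta n$ and is known in the extended exposure.*

*Proof.* Note that (5) implies $K\le n$ and $\eta n\ge\ln n$. For a small absolute constant $c_3$, set

$$m=\Big\lfloor\frac{c_3\sigma^2\eta^4n}{K^3\ln^5n}\Big\rfloor,\qquad\omega=\frac{\eta}{27K},\qquad\tau=\frac{3K}{\eta}.$$

With $c_2=c_3^2/48$, condition (5) gives $m\ge1$ and $s\le\eta m^2/(12K)$. There are $B\le Kn/m$ batches. Apply Lemma 4.1 to each batch $r$, obtaining $R_r$, $\Gamma_r$ and $\tilde\Gamma_r$. By part (c) and Jensen's inequality, $\beta=\max_r\|\tilde\Gamma_r\|^2$ satisfies

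$$\mathbb E\beta\le32\ell^3\big(m\ln(3n)+\ln(2B)\big)=O(m\ln^4n).$$

*Sampling batches.* Small gradients can accumulate if many batches share a direction, but a random sample of the batches finds such directions. Put each batch in a set $\mathcal S$ independently with probability $\omega$. Let $W_k$ be the span of the columns of $\Gamma_r$ over the sampled batches of the first $k$ epochs. Let $\mathbf\Gamma_k=[\tilde\Gamma_1\ \tilde\Gamma_2\ \cdots]$ collect all batches of those epochs.

We use a consequence of Lieb's concavity theorem (Tropp 2012, Corollary 3.3). For a fixed symmetric matrix $M$ and a random symmetric matrix $X$,

$$\mathbb E\operatorname{tr}\exp(M+X)\le\operatorname{tr}\exp(M+\log\mathbb Ee^X).$$

Condition on everything except $\mathcal S$. We may assume $\beta>0$. Put $Q_r=\tilde\Gamma_r\tilde\Gamma_r^\top/\beta$. Since $0\preceq Q_r\preceq I$, we have $\log\mathbb E\exp(-\mathbf 1_{r\in\mathcal S}Q_r)\preceq-\omega Q_r/2$. Applying the inequality once for each batch of the first $k$ epochs gives

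$$\mathbb E\operatorname{tr}\exp\Big(\sum_r(\omega/2-\mathbf 1_{r\in\mathcal S})Q_r\Big)\le n .$$

On $W_k^\perp$, the quadratic form of the exponent equals that of $(\omega/2)\sum_rQ_r$. By Jensen's inequality, the mean of $\|\Pi_{W_k}^\perp\mathbf\Gamma_k\|^2$ over $\mathcal S$ is therefore at most $2\beta\ln(n+1)/\omega$.

Now average over the other variables and sum over $k$. Markov's inequality shows that there is a *deterministic* set $\mathcal S$ with

$$|\mathcal S|\le3\omega B,\qquad\mathbb E\|\Pi_{W_k}^\perp\mathbf\Gamma_k\|^2=O\big(Km\ln^5n/\omega\big)\quad\text{for all }k.\tag{7}$$

Fix this set.

*The exposures.* Write the scaled noiseless answers of batch $r$ as $(\sqrt n/\sigma)(FX_r+F^\top X_r')$. Column $t$ of $X_r$ is $e_i$ if lookup $t$ is forward at $i$, and is zero otherwise. The matrix $X_r'$ is defined likewise for backward lookups. Exposure $k$ makes the following products, for the batches of the first $k$ epochs.

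1. For every batch $r$, it computes $FX_rv$ and $F^\top X_r'v$ for $v$ in a basis of $R_r$.
2. For $r\in\mathcal S$, it repeats every lookup of the batch exactly, which determines $\Gamma_r$. It then multiplies each column of $\Gamma_r$ by both $F$ and $F^\top$.
3. It makes an exact lookup at every address used more than $\tau$ times so far.

The subspaces are nested. The three items contribute dimensions at most $4Bs/m$, $3m|\mathcal S|$ and $Kn/\tau$. Each of these is at most $\eta n/3$.

*Flatness.* Let $P=\Pi_{\mathcal E_k}^\perp$. Since $\partial_SF=SF$ and $\partial_SF^\top=-F^\top S$, the chain rule shows that $G$ is the skew-symmetric part of

$$\frac{\sqrt n}{\sigma}\sum_r\Big[P\Gamma_r(PFX_r)^\top-PF\Gamma_r(PX_r')^\top\Big].$$

By item 1, both $PFX_r$ and $PX_r'$ vanish on $R_r$, so we may replace $\Gamma_r$ by $\tilde\Gamma_r$. By item 2, $\mathcal E_k$ contains $W_k$ and $FW_k$, so both $\|P\mathbf\Gamma_k\|$ and $\|PF\mathbf\Gamma_k\|$ are at most $\|\Pi_{W_k}^\perp\mathbf\Gamma_k\|$. By item 3, the columns belonging to addresses used more than $\tau$ times vanish in $[PFX_1\ PFX_2\ \cdots]$ and $[PX_1'\ PX_2'\ \cdots]$. These two matrices thus have norm at most $\sqrt\tau$. Using (7),

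$$\mathbb E\|G\|^2\le\frac{4n\tau}{\sigma^2}\,\mathbb E\|\Pi_{W_k}^\perp\mathbf\Gamma_k\|^2=O\Big(\frac{nmK^3\ln^5n}{\sigma^2\eta^2}\Big).$$

This is at most $\eta^2n^2$ if $c_3$ is small enough, proving (a).

*The extension.* After exposure $k-1$, the observer knows the planner's state and the noise of epoch $k$. It can simulate that epoch by making one exact product per lookup. This defines $\mathcal E_k^+$. Let $U_k$ be spanned by the basis vectors of the features looked up, which gives the first chain of inclusions in (6).

The simulation determines the labels and gradients of epoch $k$, so $W_k$ is known. Every vector that exposure $k$ adds to $\mathcal E_{k-1}$ lies in $\mathcal E_k^+$, in $W_k$, or in $FW_k$. This gives the last inclusion. □

## 5 How fast knowledge can grow

### 5.1 A maximal inequality

We show that a flat exposure leaves the rest of $F$ behaving like a random rotation in the respects we need. The tool is integration by parts on the rotation group, as in the Schwinger–Dyson equations of random matrix theory (Collins, Guionnet & Maurel-Segala 2009). We combine it with a soft maximum, as is done in Gaussian comparison arguments (Chatterjee 2005).

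Fix an exposure, and let $d=\dim\mathcal E^\perp$. Take coordinates in a known orthonormal basis $(o_j)$ of $\mathcal E^\perp$, and put $S_{jk}=o_jo_k^\top-o_ko_j^\top$. For known smooth maps $x,y:SO(n)\to\mathcal E^\perp$, define

$$\operatorname{div}(x,y)=\sum_{j,k}\partial_{S_{jk}}(x_jy_k).$$

For any known smooth scalar function $\pi$, invariance of $\nu$ gives $\int\partial_{S_{jk}}(\pi x_jy_kp)\,d\nu=0$. Summing over $j,k$ and averaging over the observer's data,

$$\mathbb E\big[\pi\operatorname{div}(x,y)+\partial_S\pi\big]=-\mathbb E\big[\pi\langle G,S\rangle\big],\qquad S=xy^\top-yx^\top.\tag{8}$$

Here $\|S\|\le2|x||y|$ and $|\langle G,S\rangle|\le2\|G\||x||y|$.

In the next three lemmas the exposure is $\eta$-flat and $\eta n\ge\ln n$.

**Lemma 5.1** (Maximal inequality). *Let $0<\delta\le1\le L$. Let $(x_w,y_w)_{w\in\mathcal W}$ be a known finite family of pairs of maps as above, and let $f_w=\langle x_w,y_w\rangle$. Assume that:*

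*(i) $|x_w||y_w|\le L$, $|\operatorname{div}(x_w,y_w)|\le Ln$, and $|\partial_Sf_w|\le L\|S\|$ for all skew-symmetric $S=PSP$;*

*(ii) $\operatorname{div}(x_w,y_w)\ge\delta n/10-\xi$ whenever $f_w\ge\delta/2$, for a random variable $\xi\ge0$ with $\mathbb E\xi\le L$;*

*(iii) $\ln(n|\mathcal W|)\le\delta^2n/(160L^2)$.*

*Then $\Pr(\max_wf_w\ge\delta)\le200L\eta/\delta$.*

*Proof.* Put $\lambda=\delta n/(80L^2)$ and

$$\pi_w=\frac{e^{\lambda(f_w-\delta)}}{1+\sum_{w'}e^{\lambda(f_{w'}-\delta)}},\qquad\bar\pi=\sum_w\pi_w\le1 .$$

By (iii), the indices with $f_w<\delta/2$ have total weight at most $1/n$. Let $S_w=x_wy_w^\top-y_wx_w^\top$. By (i), $|\partial_{S_w}\pi_w|\le4\lambda L^2\pi_w=(\delta n/20)\pi_w$. Hence, using (i) and (ii),

$$\sum_w\big[\pi_w\operatorname{div}(x_w,y_w)+\partial_{S_w}\pi_w\big]\ge\Big(\bar\pi-\frac1n\Big)\frac{\delta n}{10}-\xi-L-\bar\pi\,\frac{\delta n}{20}.$$

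By (8), the left side has mean at most $2L\eta n$. So $(\delta n/20)\,\mathbb E\bar\pi\le5L\eta n$. Finally, $\max_wf_w\ge\delta$ implies $\bar\pi\ge1/2$. □

All our applications use one calculation. Let $V=PF$ and $x=Vw$ for a known unit vector $w$, so that $\partial_Sx=Sx$. Suppose that $\partial_Sy=-MSy_0$, where $M=PMP$ and $y_0\in\mathcal E^\perp$ may depend on $F$. Direct expansion gives $\sum_{j,k}(MS_{jk}u)_jv_k=\operatorname{tr}(M)\langle u,v\rangle-u^\top Mv$ for $u,v\in\mathcal E^\perp$. Using this twice, together with $S_{kj}=-S_{jk}$,

$$\operatorname{div}(x,y)=(d-1)\langle x,y\rangle+\operatorname{tr}(M)\langle x,y_0\rangle-y_0^\top Mx .\tag{9}$$

### 5.2 Two consequences of flatness

The first consequence is that backing up the unexposed part of $\theta^*$ gives a vector that the observer cannot locate.

**Lemma 5.2** (The next backup is unpredictable). *Let $\dim\mathcal E\le n/10$, $0<\delta\le1$ and $\eta\le10^{-5}\delta^2/H^4$. Let $U$ be a known subspace of dimension at most $4\eta n$, and put $h=P\theta^*$. Then $|\Pi_UF^\top h|\le2\delta$ with probability at least $1-\delta$.*

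*Proof.* Let $w$ range over a $1/4$-net of the unit sphere of $U$, of size at most $9^{4\eta n}$. Take $x_w=Vw$ and $y_w=h$, so that $f_w=\langle w,F^\top h\rangle$. Differentiating (1) gives $\partial_S\theta^*=-(J-I)S\theta^*$. Thus (9) applies with $M=P(J-I)P$ and $y_0=h$, and

$$\operatorname{div}(x_w,h)=(\operatorname{tr}(PJ)-1)f_w-h^\top Mx_w,\qquad|h^\top Mx_w|\le H^2 .$$

For any $u$, writing $u=(I-\gamma F^\top)v$ gives $2u^\top Ju-|u|^2=(1-\gamma^2)|v|^2\ge0$. Hence $\operatorname{tr}(PJ)\ge d/2\ge0.45n$.

The hypotheses of Lemma 5.1 now hold with $L=3H^2$ and $\xi=H^2$. For (iii), note that $\ln(n|\mathcal W|)\le10\eta n$. The failure probability is at most $600H^2\eta/\delta\le\delta$. The result follows because $|\Pi_UF^\top h|\le2\max_wf_w$. □

The second consequence is that one forward and one backward step from a small subspace cannot produce a new direction that $F$ nearly fixes. The statement holds for exponentially many subspaces at once, and this is what covers adaptive priorities.

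**Lemma 5.3** (New directions are moved by the model). *There is an absolute constant $c_1\in(0,1/10)$ with the following property. Suppose $\eta\le c_1$ and $\dim\mathcal E\le c_1n$. Let $\mathcal U$ be a known family of at most $e^{c_1n}$ subspaces, each of dimension at most $c_1n$. With probability at least $1-10^6\eta$,*

$$|Pv|\le4|v-Fv|+|v|/20\qquad\text{for all }U\in\mathcal U\text{ and }v\in\mathcal E+U+FU .$$

*Proof.* For $U\in\mathcal U$, the subspace $\bar U=\mathcal E+F^\top\mathcal E+U$ is known and has dimension at most $3c_1n$. Put $\delta_0=1/520$. We first show that, with the stated probability,

$$|u^\top Vw|\le\delta_0|u||w|\quad\text{and}\quad|u^\top V^2w|\le\delta_0|u||w|\qquad\text{for all }U\in\mathcal U,\ u,w\in\bar U.\tag{10}$$

Let $u,w$ range over a $1/4$-net of the unit sphere of each $\bar U$. It suffices to bound both forms from above by $\delta=\delta_0/2$ on these nets. Take $x=Vw$.

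For the first form, take $y=Pu$. Then (9) holds with $M=0$. For the second, take $y=PF^\top Pu$. Then (9) holds with $M=PF^\top P$ and $y_0=Pu$, and its last two terms total at most $|\operatorname{tr}F|+c_1n+1$ in absolute value.

Since $\mathbb E(\operatorname{tr}F)^2=1$ on $SO(n)$, we may take $L=3$ and $\xi=1+|\operatorname{tr}F|$. The family has at most $2e^{c_1n}9^{6c_1n}$ members. For small enough $c_1$, all hypotheses of Lemma 5.1 hold. It gives (10) with failure probability at most $600\eta/\delta\le10^6\eta$.

The rest of the proof is deterministic. Write $v=x+Fw$, with $x\in\mathcal E+U$ and $w\in\Pi^\perp_{F^\top\mathcal E}U$. Then $Fw=Vw$, and the vectors $x$, $Px$, $w$ and $F^\top\Pi_{\mathcal E}x$ all lie in $\bar U$. By (10), $|v|^2\ge(1-\delta_0)(|x|^2+|w|^2)$, so $|x|,|w|\le2|v|$.

Let $\rho=|v-Fv|$. Orthogonality of $F$ gives

$$\langle FVw,\,Fv-v\rangle=|w|^2+\langle Vw,x\rangle-\langle Vw,F^\top\Pi_{\mathcal E}x\rangle-\langle V^2w,x\rangle-\langle Vw,w\rangle .$$

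The left side is at most $\rho|w|$, so (10) yields $|w|\le\rho+8\delta_0|v|$.

Next, $\langle Px,x-Fx\rangle=|Px|^2-\langle Px,Vx\rangle$ and $|x-Fx|\le\rho+2|w|$. Hence $|Px|\le\rho+2|w|+2\delta_0|v|$. Altogether,

$$|Pv|\le|Px|+|w|\le4\rho+26\delta_0|v|=4\rho+|v|/20.\qquad\square$$

### 5.3 Proof of Theorem 3.2

Choose $c_0\le c_1/2$ so small that $\{1,\dots,n\}$ has at most $e^{c_1n}$ subsets of size at most $c_0n$. Put $C_1=32\cdot80^2$ and

$$K=\Big\lfloor\frac{H\ln(1/\epsilon)}{8C_1}\Big\rfloor,\qquad\delta=\frac{\epsilon}{8C_1KH},\qquad\eta=\frac{10^{-5}\delta^2}{H^4}.$$

Take $C\ge8C_1$ large enough that $\eta\le c_0$. Then $1\le K\le H/\epsilon$ and $\delta\ge\epsilon^2/H^2$, so

$$\eta^9/K^7\ge10^{-45}\epsilon^{43}/H^{79}.$$

For small $c$, condition (2) therefore implies both (5) and $T\le Kc_0n/2$. Add idle lookups so that the run has exactly $K$ epochs, and apply Theorem 4.2. We follow the unexposed part of the solution,

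$$h_k=\Pi_{\mathcal E_k}^\perp\theta^*,\qquad a_k=|h_k|^2,\qquad a_0=|\theta^*|^2 .$$

We use the lemmas in three ways.

1. Apply Lemma 5.2 to each exposure $k$, with the known subspace $\hat U_k=\operatorname{span}(b)+\mathcal E_k+F^\top\mathcal E_k$. For $k=K$, include also $\hat\theta$, which the last label determines. The dimension is at most $2\eta n+2\le4\eta n$.
2. Apply Lemma 5.3 to each exposure $k-1$, with the family of all coordinate subspaces of dimension at most $c_0n$.
3. Apply Lemma 5.3 to each extended exposure, with the family $\{W_k\}$.

All the conclusions hold except with probability $(K+1)\delta+2\cdot10^6K\eta\le3K\delta\le\epsilon/2$. We show that when they hold, the planner does not succeed.

*The unexposed part is nearly fixed.* By (1),

$$\theta^*-\gamma F^\top h_k=b+\gamma F^\top\Pi_{\mathcal E_k}\theta^*\in\hat U_k.\tag{11}$$

So $h_k-\gamma F^\top h_k$ also lies in $\hat U_k$, and its norm is at most $2H$. Taking its inner product with $F^\top h_k$ and using item 1 gives $\langle h_k,F^\top h_k\rangle\ge\gamma a_k-4H\delta$. Thus

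$$|h_k-Fh_k|^2\le2a_k/H+8H\delta .\tag{12}$$

*The newly exposed part is not nearly fixed.* Let $\Delta=h_{k-1}-h_k$ and $\rho=|\Delta-F\Delta|$. The vector $\Delta$ lies in $\mathcal E_k$, is orthogonal to $\mathcal E_{k-1}$, and has $|\Delta|^2=a_{k-1}-a_k$. Write $\Delta=v+v'$ with $v\in\mathcal E_k^+$ and $v'\perp\mathcal E_k^+$. By (6) and item 3,

$$|v'|\le4\rho+|\Delta|/20 .$$

The vector $v$ is orthogonal to $\mathcal E_{k-1}$, and $|v-Fv|\le\rho+2|v'|$. By (6) and item 2,

$$|v|\le4\rho+8|v'|+|\Delta|/20 .$$

Hence $|\Delta|\le|v|+|v'|\le40\rho+|\Delta|/2$, that is, $|\Delta|\le80\rho$.

*The rate of progress.* By (12) and $a_k\le a_{k-1}$, we have $\rho^2\le8a_{k-1}/H+32H\delta$. Therefore

$$a_k\ge(1-C_1/H)\,a_{k-1}-C_1H\delta .\tag{13}$$

Since $C_1/H\le1/2$, iteration gives $a_K\ge e^{-2C_1K/H}a_0-C_1KH\delta\ge\epsilon^{1/4}a_0-\epsilon/8$. In particular, using $|\theta^*|\ge1/2$ and $\epsilon\le1/4$,

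$$a_K\ge\epsilon^{1/4}|\theta^*|^2-\epsilon/4\ge\tfrac12\epsilon^{1/4}|\theta^*|^2\ge4\epsilon^2|\theta^*|^2.\tag{14}$$

Finally, $\hat\theta\in\hat U_K$. By (11) and item 1,

$$|\theta^*-\hat\theta|\ge\gamma\,\big|\Pi_{\hat U_K}^\perp F^\top h_K\big|\ge\gamma(\sqrt{a_K}-2\delta)>\epsilon|\theta^*|.\qquad\square$$

## 6 Theory for replanning

One reason to keep a model is that it remains useful when the reward changes. A planner might therefore study $F$ in advance, building a preconditioner or a compact summary of long-term predictions, and hope to replan quickly later. With a correspondingly tighter memory bound, such preparation does not change the order of the cost.

**Corollary 6.1** (Replanning for a new reward). *There are absolute constants $c,C>0$ with the following property. Let $H\ge C$ and $\Lambda\ge1$, and let $F$ be uniform on $SO(n)$. Suppose a planner makes at most $\Lambda n$ lookups, is then given an independent uniformly random unit vector $b$, and makes at most $c\,nH\ln(1/\epsilon)$ further lookups. If throughout the run*

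$$s\le c\,\sigma^4\Big(\frac{\epsilon}{H}\Big)^{80}\frac{n^2}{\Lambda^7\ln^{10}n},$$

*then it succeeds with probability at most $\epsilon$.*

*Proof.* Keep $K$, $\delta$ and $\eta$ from Section 5.3. Pad the first phase to $K_0=\lceil2\Lambda/c_0\rceil$ epochs and the second to $K$ epochs. Since $K_0+K=O(\Lambda K)$, Theorem 4.2 applies to the whole run when $c$ is small.

The set $\mathcal S$ in its proof is deterministic, and the first phase does not use $b$. So $b$ is independent of $(F,\mathcal E_{K_0})$, and

$$\mathbb E|\Pi_{\mathcal E_{K_0}}\theta^*|^2=\frac1n\,\mathbb E\|\Pi_{\mathcal E_{K_0}}J\|_{\rm Fr}^2\le\eta H^2 .$$

Thus $a_{K_0}\ge|\theta^*|^2-\delta$, except with probability $\eta H^2/\delta\le\epsilon/2$. Apply the argument of Section 5.3 to the last $K$ epochs. Since $\delta\le\epsilon/8$, iterating (13) still gives (14), now for $a_{K_0+K}$. The final step is unchanged. □

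## 7 Conclusion

We have determined the worst-case order of the number of lookups needed to evaluate a linear model, for large horizons, small lookup noise, and memory between that of Algorithm 1 and the threshold in (2). The answer is $nH\log(1/\epsilon)$, and uniformly random sweeping achieves it. Within this regime, any larger-than-constant advantage of prioritized sweeping must come from structure in the model beyond stability. The hard model is dense, so the result is consistent with the benefits observed on sparse problems.

The result is asymptotic. Its constants are large, and we have not tried to optimize the exponents in the memory threshold. It also charges for a whole row or column at a time, and does not give a matching bound for planners charged per entry.

The most important limitation is the noise. It may be as small as $n^{-a}$ for a small constant $a$, but it must be fresh on every lookup, so the exact deterministic model of Sutton et al. (2008) is not covered. Removing the noise would give a polynomially superlinear lower bound for branching programs over a large alphabet whose memory far exceeds their output. As far as we know, that remains open.
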